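\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\pj}[1]{\operatorname{P}_{#1}}
\newcommand{\Pm}{\mathcal{P}(X)}
\newcommand{\Hm}{\mathcal{H}(X)}
\newcommand{\Gm}{\mathcal{G}(X)}
\newcommand{\zo}{\left]0,1\right[}
\newcommand{\name}[1]{{\rm\textbf{(#1)}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
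\allowdisplaybreaks

\begin{document}

\title{Proximal mappings with proximal iterates:\\
a spectral theorem for the resolvent order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We prove that all iterates of a positively homogeneous proximal mapping on a
Hilbert space are proximal if and only if the mapping is the average of a
chain, in the resolvent order, of projectors onto closed convex cones.
The chain is unique and is determined by the rates at which the iterates decay.
This is a converse to Zarantonello's construction of nonlinear spectral
integrals, and it contains the spectral theorem for positive linear contractions.
As applications, we extend Olson's description of the spectral order to
nonlinear mappings and show that every semigroup of positively homogeneous
proximal mappings is commutative. In finite dimensions, it suffices that
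infinitely many iterates be proximal.
\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05, 47H09, 47J10; Secondary 06A06, 47B15, 52A41.

\noindent{\bfseries Keywords:}
convex cone, Loewner order, nonlinear spectral theorem, projector,
proximal mapping, resolvent order, spectral order, Zarantonello's order.
}

\section{Introduction}

Throughout,
\begin{equation}
X\neq\{0\}\text{~~is a real Hilbert space,}
\end{equation}
not necessarily separable. We write $\Pm$ for the set of Moreau's
\emph{proximal mappings} \cite{Moreau}, that is, the mappings
$\pj{f}:=(\Id+\partial f)^{-1}$ with $f$ convex, lower semicontinuous and
proper. Among them are the projectors $\pj{C}$ onto nonempty closed convex
sets. By a \emph{cone} we always mean a nonempty closed convex cone, and
$K^\ominus$ is the polar cone of $K$.

Bartz, Bauschke and Wang \cite{BBW} introduced the \emph{resolvent order}
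\begin{equation}
T_1\preceq T_2\quad:\Leftrightarrow\quad
T_2-T_1\text{ is firmly nonexpansive.}
\end{equation}
They proved that it is transitive on $\Pm$, that it agrees with the Loewner
order on linear proximal mappings, and that it agrees with Zarantonello's
order on projectors onto cones. These two classes of mappings are contained in
\begin{equation}
\Hm:=\menge{T\in\Pm}{(\forall x\in X)(\forall s\geq 0)\;\;T(sx)=sTx},
\end{equation}
the set of \emph{positively homogeneous} proximal mappings. They also share a
property that is exhibited in \cite[Example~3.8]{BBW} for the proximal mapping
of the norm: the iterates $T^n=T\circ\cdots\circ T$ stay in $\Pm$ and form a chain
\begin{equation}
\label{e:chain}
0\preceq\cdots\preceq T^3\preceq T^2\preceq T\preceq \Id.
\end{equation}
Since a composition of proximal mappings need not be proximal, it is natural
to ask which other members of $\Hm$ behave in this way.

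\emph{Our main result (Theorem~\ref{t:main}) gives a complete answer.
All iterates of $T\in\Hm$ are proximal if and only if
\begin{equation}
\label{e:intro}
T=\int_0^1\pj{K_t}\,dt,
\end{equation}
where the $K_t$ are cones whose projectors decrease in the resolvent order.
The cones are recovered from $T$ through
$K_t^\ominus=\menge{x\in X}{\lim_n\scal{x}{T^nx}^{1/n}\leq t}$.}

For linear $T$ the hypothesis holds automatically, and \eqref{e:intro} is the
classical spectral theorem. The closest earlier work is Zarantonello's
\cite{Zara}, where spectral integrals of projectors onto cones and their
calculus are constructed; the ``if'' part of our theorem belongs to that
theory. Our contribution is the ``only if'' part, which produces the cones from
the mapping. We know of no earlier proof of it, even in finite dimensions.
Linear combinations of projectors that are again projectors are determined in
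\cite{BBuiW}, and operations that preserve proximality are studied in
\cite{Comb}. A different nonlinear spectral theory, in which a given vector is
decomposed along the gradient flow of a one-homogeneous functional, is
developed in \cite{BGMEC,BBCN}.

The outline of our proof is classical: positivity of a polynomial calculus
leads to scalar spectral measures, and spectral subspaces are described by
growth conditions as in Lengyel and Stone \cite{LS}. The difficulty is that
$T$ cannot be moved across the inner product or distributed over a sum.
We replace these two operations by a ratio limit theorem for orbits.

Section~\ref{s:aux} contains results on compositions and on homogeneous
gradients, and Section~\ref{s:res} treats spectral resolutions. The ratio
limits are obtained in Section~\ref{s:growth}, and the main theorem is proved
in Section~\ref{s:main}. Section~\ref{s:cons} is devoted to applications.
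In Section~\ref{s:fin}, we weaken the hypothesis when $X$ is
finite-dimensional. Standard notation and facts from convex analysis can be
found in \cite{BC}; we put $\NN:=\{0,1,2,\ldots\}$ and $T^0:=\Id$.

\section{Auxiliary results}
\label{s:aux}

A \emph{gradient} is the Fr\'echet gradient of a function from $X$ to $\RR$.
We denote by $\Gm$ the set of Lipschitz continuous monotone gradients. By the
following fact, these are the positive multiples of proximal mappings.

\begin{fact}
\label{f:prox}
For $T\colon X\to X$, each of the following is equivalent to $T\in\Pm$:
\begin{enumerate}
\item $T$ is a nonexpansive monotone gradient.
\item $T$ is nonexpansive and cyclically monotone.
\item $T$ and $\Id-T$ are monotone gradients.
\end{enumerate}
Proximal mappings are firmly nonexpansive. For $T_1,T_2\in\Pm$, we have
$T_1\preceq T_2$ if and only if $T_2-T_1$ is monotone.
\end{fact}
\begin{proof}
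See \cite{Moreau}, \cite[Chapters~18 and 22]{BC}, and
\cite[Fact~2.4 and Corollary~2.6]{BBW}.
\end{proof}

\begin{fact}
\name{Moreau}
\label{f:cone}
Let $K$ be a cone and let $x,v\in X$. Then $v=\pj{K}x$ if and only if
$v\in K$, $x-v\in K^\ominus$ and $\scal{v}{x-v}=0$. Moreover,
$\pj{K}+\pj{K^\ominus}=\Id$ and
$\scal{x}{\pj{K}x}=\|\pj{K}x\|^2=d^2_{K^\ominus}(x)$.
\end{fact}
\begin{proof}
See \cite[Chapter~6]{BC}.
\end{proof}

A self-adjoint product of two positive operators is positive. We need a
nonlinear version of this statement.

\begin{lemma}
\label{l:comp}
Let $F,G\in\Gm$ and suppose that $FG$ is a gradient. Then $FG\in\Gm$.
\end{lemma}
\begin{proof}
Let $\ell>0$ be a Lipschitz constant of both $F$ and $G$. For $t\geq0$, set
$H_t:=\Id+tFG$ and $c_t:=1+t\ell^2$. Take $x,y\in X$ and put $e:=H_tx-H_ty$.
Since $F$ is monotone and $G/\ell$ is firmly nonexpansive,
\[
\scal{e}{Gx-Gy}\geq\scal{x-y}{Gx-Gy}\geq\|Gx-Gy\|^2/\ell.
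\]
Thus $\|Gx-Gy\|\leq\ell\|e\|$, and so
\begin{equation}
\label{e:below}
\|x-y\|\leq\|e\|+t\ell\|Gx-Gy\|\leq c_t\|H_tx-H_ty\|.
\end{equation}
Suppose that $H_t$ is monotone. Being a gradient, it is then maximally
monotone and cyclically monotone. By \eqref{e:below}, it is injective and
$\|H_tx\|\to\infty$ as $\|x\|\to\infty$; hence it is also surjective
\cite[Chapter~21]{BC}. Now $H_t^{-1}/c_t$ is nonexpansive and cyclically
monotone, hence firmly nonexpansive. This means that $H_t-\Id/c_t$ is
monotone. As $FG$ has Lipschitz constant $\ell^2$, it follows that $H_s$ is
monotone for $t\leq s\leq t+1/(\ell^2c_t)$. Starting from $H_0=\Id$, we reach
every $s\geq 0$ in finitely many such steps. Therefore
$FG=\lim_{s\to\infty}H_s/s$ is monotone.
\end{proof}

\begin{corollary}
\label{c:comp}
Let $U,V\in\Pm$ and suppose that $UV$ is a gradient. Then:
\begin{enumerate}
\item\label{c:compi} $UV\in\Pm$ and $UV\preceq V$.
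\item\label{c:compii} $\scal{UVx-UVy}{(x-Vx)-(y-Vy)}\geq0$ for all $x,y\in X$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:compi}: The gradients $UV$ and $V-UV=(\Id-U)V$ are monotone by
Lemma~\ref{l:comp}, and $UV$ is nonexpansive. Apply Fact~\ref{f:prox}.

\ref{c:compii}: Let $\varepsilon>0$ and $W:=(1+\varepsilon)\Id-V$. This is a
strongly monotone member of $\Gm$, so $W$ is bijective and $W^{-1}\in\Gm$.
Write $U=\nabla g$ and $UV=\nabla h$, and set
$\phi:=(1+\varepsilon)h-g\circ V$. Then
\[
\phi(y)-\phi(x)=\scal{UVx}{Wy-Wx}+O(\|y-x\|^2).
\]
Because $W^{-1}$ is Lipschitz continuous, $\nabla(\phi\circ W^{-1})=(UV)W^{-1}$.
By Lemma~\ref{l:comp}, this mapping is monotone, i.e.,
$\scal{UVx-UVy}{Wx-Wy}\geq0$. Let $\varepsilon\downarrow0$.
\end{proof}

Zarantonello's order on projectors onto cones is defined by the identity
$\pj{K}\pj{L}=\pj{K}$. The first part of the next result extends
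\cite[Lemma~5.3]{BBW} from cones to arbitrary closed convex sets.

\begin{corollary}
\label{c:Z}
Let $T\in\Pm$ and let $C\subseteq X$ be nonempty, closed and convex. Then:
\begin{enumerate}
\item\label{c:Zi} $T\preceq\pj{C}$ $\Leftrightarrow$ $T\pj{C}=T$.
\item\label{c:Zii} If $C$ is a cone and $\scal{Tx}{x-\pj{C}x}=0$ for every
$x\in X$, then $T\pj{C}=T$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $x\in X$, $v:=\pj{C}x$ and $u:=x-v$.

\ref{c:Zi}: If $T\preceq\pj{C}$, then
$\|Tx-Tv\|^2\leq\scal{u}{Tx-Tv}\leq\scal{u}{\pj{C}x-\pj{C}v}=0$.
The converse follows from Corollary~\ref{c:comp}\ref{c:compi}.

\ref{c:Zii}: For $\tau>0$ we have $\pj{C}(v+\tau u)=v$, so
$\scal{T(v+\tau u)}{u}=0$. By continuity, $\scal{Tv}{u}=0$ as well. Hence
$\|Tx-Tv\|^2\leq\scal{u}{Tx-Tv}=0$.
\end{proof}

\begin{lemma}
\label{l:hom}
Let $F$ be a Lipschitz continuous, positively homogeneous gradient. Then:
\begin{enumerate}
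\item\label{l:homi} $F$ is the gradient of $x\mapsto\frac12\scal{x}{Fx}$.
\item\label{l:homii} If $\kappa:=\inf_{\|x\|=1}\scal{x}{Fx}$, then there are
unit vectors $x_i$ such that $Fx_i-\kappa x_i\to0$.
\item\label{l:homiii} If $F$ is monotone, then $N_F(x):=\sqrt{\scal{x}{Fx}}$
is sublinear, and
\begin{equation}
\label{e:CS}
(\forall x,y\in X)\quad\scal{Fx}{y}\leq N_F(x)N_F(y).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:homi}: Integrate $F$ along the segment $[0,x]$.

\ref{l:homii}: The function $h(x):=\frac12\scal{x}{Fx-\kappa x}$ is
nonnegative, and $\nabla h=F-\kappa\Id$ has some Lipschitz constant $\ell>0$.
Thus $0\leq h(x-\nabla h(x)/\ell)\leq h(x)-\|\nabla h(x)\|^2/(2\ell)$.
Choose unit vectors with $h(x_i)\to0$.

\ref{l:homiii}: For $s>0$, the gradient inequality for the convex function
$\frac12N_F^2$ at the points $x$ and $sy$ reads
$2s\scal{Fx}{y}\leq N_F(x)^2+s^2N_F(y)^2$. Dividing by $2s$ and taking the
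infimum over $s$ gives \eqref{e:CS}. In turn,
$N_F(x+y)^2\leq N_F(x+y)\big(N_F(x)+N_F(y)\big)$.
\end{proof}

\section{Spectral resolutions}
\label{s:res}

Zarantonello \cite{Zara} works with increasing families of cones and
Stieltjes integrals. Taking polar cones and integrating by parts leads to the
following form.

\begin{definition}
\name{spectral resolution}
A family of cones $(K_t)_{t\in\zo}$ is a \emph{spectral resolution} if
$\pj{K_t}\preceq\pj{K_s}$ whenever $s\leq t$, and if $t\mapsto\pj{K_t}x$ is
right-continuous for every $x\in X$.
\end{definition}

We abbreviate $P_t:=\pj{K_t}$. In a spectral resolution, $P_tP_s=P_t$ for
$s\leq t$ by Corollary~\ref{c:Z}\ref{c:Zi}. It follows that
$K_t\subseteq K_s$, because $x\in K_t$ gives $\|x\|=\|P_tP_sx\|\leq\|P_sx\|$.

The next formulas require only that the cones decrease under inclusion and
that $t\mapsto P_tx$ be right-continuous. For $k\geq1$, define
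\begin{equation}
T_kx:=\int_0^1ks^{k-1}P_sx\,ds.
\end{equation}
The mapping $T_k$ is nonexpansive, cyclically monotone and positively
homogeneous, so $T_k\in\Hm$. For fixed $x$ and $k$, and for $t\in\zo$, we have
$T_kx=w_t+z_t$, where
\begin{equation}
\label{e:split}
w_t:=t^kP_tx+\int_t^1ks^{k-1}P_sx\,ds
\quad\text{and}\quad
z_t:=\int_0^tks^{k-1}(P_sx-P_tx)\,ds.
\end{equation}
Both summands of $w_t$ lie in $K_t$, and Fubini's theorem yields
\begin{equation}
\label{e:fubini}
(\forall n\geq1)\quad\int_0^1nt^{n-1}w_t\,dt=T_{n+k}x.
\end{equation}
We shall also use \emph{uniqueness of moments}: by the Weierstrass theorem, a
bounded right-continuous function $g$ on $\left]0,b\right[$, with values in
$\RR$ or $X$, vanishes identically if $\int_0^bt^{n-1}g(t)\,dt=0$ for all $n\geq1$.

The following lemma is an instance of Zarantonello's calculus. We include a
proof to keep the paper self-contained.

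\begin{lemma}
\name{spectral synthesis}
\label{l:synth}
Let $(K_t)$ be a spectral resolution and let $T:=\int_0^1P_t\,dt$. Then
\begin{equation}
\label{e:powers}
(\forall n\geq1)\quad T^n=\int_0^1nt^{n-1}P_t\,dt.
\end{equation}
In particular, every $T^n$ is in $\Hm$, and $(K_t)$ is uniquely determined by $T$.
\end{lemma}
\begin{proof}
Let $s\leq t\leq\tau$. Then $P_sx-P_tx=(\Id-P_t)P_sx\in K_t^\ominus$. Moreover,
\[
\scal{P_sx}{P_\tau x}=\scal{P_sx}{P_\tau P_sx}=\|P_\tau P_sx\|^2=\|P_\tau x\|^2,
\]
and likewise $\scal{P_tx}{P_\tau x}=\|P_\tau x\|^2$. Hence, in
\eqref{e:split}, $z_t\in K_t^\ominus$ and $\scal{w_t}{z_t}=0$. By
Fact~\ref{f:cone}, $P_tT_kx=w_t$. Now \eqref{e:fubini} with $n=1$ gives
$TT_k=T_{k+1}$, and \eqref{e:powers} follows by induction. The last assertion
follows from uniqueness of moments.
\end{proof}

\section{The decay of the iterates}
\label{s:growth}

The standing hypothesis of this section is that
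\begin{equation}
\label{e:hyp}
(\forall n\in\NN)\quad T^n\in\Hm.
\end{equation}
We set $N_n(x):=\sqrt{\scal{x}{T^nx}}$. Since $T^n$ is firmly nonexpansive and
$T^n0=0$, we have $\|T^nx\|\leq N_n(x)\leq\|x\|$.

For linear $T$, the Schwarz quotients $N_{n+1}(x)^2/N_n(x)^2$ of the power
method increase with $n$. The usual proof of this is not available here.
Instead, we squeeze these quotients by means of a second sequence.

\begin{lemma}
\name{ratio limits}
\label{l:ratio}
For every $x\in X$, the limit $\rho(x):=\lim_nN_n(x)^{2/n}$ exists in $[0,1]$, and
\begin{equation}
\label{e:growth}
(\forall n\geq1)\quad N_n(x)^2\leq\rho(x)^n\|x\|^2.
\end{equation}
If $Tx\neq0$, then all $N_n(x)$ are positive and, for every $k\in\NN$,
\begin{equation}
\label{e:ratio}
\lim_{n\to\infty}\frac{N_n(T^kx)}{N_n(x)}
=\lim_{n\to\infty}\frac{\scal{T^nx}{T^kx}}{N_n(x)^2}=\rho(x)^k.
\end{equation}
\end{lemma}
\begin{proof}
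If $Tx=0$, then $N_n(x)=0$ for $n\geq1$ and $\rho(x)=0$. Assume that
$Tx\neq0$. By \eqref{e:CS}, $0<\|Tx\|^2\leq N_1(x)N_1(Tx)$, so $T^2x\neq0$.
Inductively, no $T^nx$ vanishes, and hence $N_n(T^kx)>0$ for all $n$ and $k$. Set
\[
a_n:=\scal{T^nx}{x}=N_n(x)^2
\quad\text{and}\quad
b_n:=\scal{T^nx}{Tx}.
\]
Then $b_0=a_1>0$ and $b_{n+1}=N_n(Tx)^2>0$. Furthermore, $b_n\leq a_n$. This is
clear for $n=0$; for $n\geq1$, it is Corollary~\ref{c:comp}\ref{c:compii} with
$U=T^{n-1}$, $V=T$ and $y=0$. Applying \eqref{e:CS} for $T^n$ to the pairs
$(x,Tx)$ and $(Tx,x)$, we obtain
\[
b_n^2\leq a_nb_{n+1}
\quad\text{and}\quad
a_{n+1}^2\leq a_nb_{n+1}.
\]
In terms of $r_n=r_n(x):=b_n/a_n\in\left]0,1\right]$ and $s_n:=a_{n+1}/a_n$,
these inequalities read
\begin{equation}
r_n^2/r_{n+1}\leq s_n\leq r_{n+1}.
\end{equation}
Therefore $(r_n)$ increases to some $\rho\in\left]0,1\right]$, while
$s_n\leq\rho$ and $s_n\to\rho$. This proves that $\rho(x)$ exists, that it
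equals $\rho$, and that \eqref{e:growth} holds.

Next, $N_n(Tx)^2/N_n(x)^2=r_{n+1}s_n\to\rho^2$. Hence $\rho(Tx)=\rho$, and
inductively $\rho(T^jx)=\rho$ for all $j$. Applying what we have shown to
$T^jx$ gives
\[
\frac{N_n(T^{j+1}x)}{N_n(T^jx)}\to\rho
\quad\text{and}\quad
\frac{\scal{T^nx}{T^{j+1}x}}{\scal{T^nx}{T^jx}}=r_{n-j}(T^jx)\to\rho.
\]
Multiplying over $0\leq j<k$ yields \eqref{e:ratio}.
\end{proof}

For $c>0$ and $m\geq1$, the resolvent
\begin{equation}
J_{c,m}:=(\Id+cT^m)^{-1}
\end{equation}
is the proximal mapping of $\frac c2N_m^2$ and belongs to $\Hm$. It obeys a
similar limit formula.

\begin{lemma}
\label{l:resolvent}
If $Tx\neq0$, then
$\scal{T^nx}{J_{c,m}x}/N_n(x)^2\to1/(1+c\rho(x)^m)$ as $n\to\infty$.
\end{lemma}
\begin{proof}
Put $u:=J_{c,m}x$, so that $x=u+cT^mu$. Then $Tu\neq0$, since otherwise $x=u$
and $Tx=0$. Set $\theta:=c\rho(u)^m$. By Lemma~\ref{l:hom}\ref{l:homiii},
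\[
1+c\,\frac{\scal{T^nu}{T^mu}}{N_n(u)^2}
=\frac{\scal{T^nu}{x}}{N_n(u)^2}
\leq\frac{N_n(x)}{N_n(u)}
\leq1+c\,\frac{N_n(T^mu)}{N_n(u)}.
\]
Thus \eqref{e:ratio} gives $N_n(x)/N_n(u)\to1+\theta$; in particular,
$\rho(x)=\rho(u)$. Using \eqref{e:CS} again, together with $u=x-cT^mu$, we get
\[
1-c\,\frac{N_n(T^mu)}{N_n(x)}
\leq\frac{\scal{T^nx}{u}}{N_n(x)^2}
\leq\frac{N_n(u)}{N_n(x)}.
\]
Both bounds converge to $1/(1+\theta)$.
\end{proof}

For a real polynomial $p(\lambda)=\sum_k\alpha_k\lambda^k$, we write
$p(T):=\sum_k\alpha_kT^k$. The next proof uses Berberian's device
\cite{Berb} of turning approximate eigenvectors into eigenvectors in a larger space.

\begin{theorem}
\name{numerical range}
\label{t:range}
Let $p$ be a real polynomial, let $\beta\in\RR$, $c>0$ and $m\geq1$, and set
\[
F:=p(T)+\beta J_{c,m}
\quad\text{and}\quad
\varphi(\lambda):=p(\lambda)+\frac{\beta}{1+c\lambda^m}.
\]
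Then $\min_{[0,1]}\varphi\leq\scal{x}{Fx}\leq\max_{[0,1]}\varphi$ for every
unit vector $x$.
\end{theorem}
\begin{proof}
We first claim that
\begin{equation}
\label{e:eigen}
x\neq0\;\text{ and }\;Fx=\kappa x
\quad\Rightarrow\quad\kappa=\varphi(\rho(x)).
\end{equation}
If $Tx=0$, then $J_{c,m}x=x$ and $Fx=\varphi(0)x$, as required. Otherwise,
$\kappa=\scal{T^nx}{Fx}/N_n(x)^2$ for every $n$, and this quotient tends to
$\varphi(\rho(x))$ by Lemmas~\ref{l:ratio} and \ref{l:resolvent}.

Now fix a free ultrafilter $\mathcal U$ on $\NN$, and let $\widehat X$ be the
ultrapower of $X$. This is the Hilbert space of classes $[x_i]$ of bounded
sequences, with inner product $\lim_{\mathcal U}\scal{x_i}{y_i}$. A Lipschitz
mapping $G\colon X\to X$ induces $\widehat G[x_i]:=[Gx_i]$. The passage from
$G$ to $\widehat G$ respects linear combinations and compositions, and it
preserves positive homogeneity, nonexpansiveness and cyclic monotonicity.
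By Fact~\ref{f:prox}, $\widehat T$ satisfies \eqref{e:hyp} on $\widehat X$. Also,
$\widehat F=p(\widehat T)+\beta(\Id+c\widehat T^m)^{-1}$.

Let $\kappa:=\inf_{\|x\|=1}\scal{x}{Fx}$. Lemma~\ref{l:hom}\ref{l:homii}
provides a unit vector $\widehat x=[x_i]$ such that
$\widehat F\widehat x=\kappa\widehat x$. Applying \eqref{e:eigen} to
$\widehat T$, we find that $\kappa\in\varphi([0,1])$. This proves the lower
bound. For the upper bound, consider $-F$.
\end{proof}

\begin{corollary}
\name{scalar spectral measures}
\label{c:mu}
For every $x\in X$, there is a positive Borel measure $\mu_x$ on $[0,1]$ such
that, for all $n\in\NN$, $c>0$ and $m\geq1$,
\begin{equation}
\label{e:mu}
\scal{x}{T^nx}=\int\lambda^n\,d\mu_x(\lambda)
\quad\text{and}\quad
\scal{x}{J_{c,m}x}=\int\frac{d\mu_x(\lambda)}{1+c\lambda^m}.
\end{equation}
\end{corollary}
\begin{proof}
By Theorem~\ref{t:range} with $\beta=0$, the linear functional
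$p\mapsto\scal{x}{p(T)x}$ extends to a positive functional on $C[0,1]$. Let
$\mu_x$ represent it. By the same theorem with $\beta=-1$,
\[
\Big|\int p\,d\mu_x-\scal{x}{J_{c,m}x}\Big|
\leq\|x\|^2\max_{\lambda\in[0,1]}\Big|p(\lambda)-\frac1{1+c\lambda^m}\Big|
\]
for every polynomial $p$. The Weierstrass theorem gives the second formula.
\end{proof}

\section{The spectral theorem}
\label{s:main}

\begin{theorem}
\name{spectral theorem for proximal mappings}
\label{t:main}
For $T\in\Hm$, the following conditions are equivalent:
\begin{enumerate}
\item\label{t:i} $T^n$ is a gradient for every $n\in\NN$.
\item\label{t:ii} $T^n\in\Pm$ for every $n\in\NN$.
\item\label{t:iii} $T=\int_0^1\pj{K_t}\,dt$ for some spectral resolution
$(K_t)_{t\in\zo}$.
\end{enumerate}
If they hold, then the iterates form the chain \eqref{e:chain}, the spectral
resolution is unique, and
\begin{equation}
\label{e:cones}
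K_t=\menge{x\in X}{\lim_{n\to\infty}\scal{x}{T^nx}^{1/n}\leq t}^{\ominus}.
\end{equation}
\end{theorem}
\begin{proof}
``\ref{t:i}$\Rightarrow$\ref{t:ii}'': Use induction and
Corollary~\ref{c:comp}\ref{c:compi} with $U=T$ and $V=T^n$. This also gives
\eqref{e:chain}.

``\ref{t:iii}$\Rightarrow$\ref{t:i}'' and uniqueness: Lemma~\ref{l:synth}.

``\ref{t:ii}$\Rightarrow$\ref{t:iii}'': The results of
Section~\ref{s:growth} apply. For $t\in\zo$, set
\[
C_t:=\menge{x\in X}{\rho(x)\leq t}
=\menge{x\in X}{(\forall n\geq1)\;N_n(x)^2\leq t^n\|x\|^2},
\]
where the equality comes from \eqref{e:growth}. The second description shows
that $C_t$ is closed and invariant under nonnegative scaling. Since each $N_n$
is sublinear, $\rho(x+y)\leq\max\{\rho(x),\rho(y)\}$. Thus $C_t$ is a cone.
Put $K_t:=C_t^\ominus$ and $P_t:=\pj{K_t}$, in accordance with \eqref{e:cones}.

\emph{Step~1:} For all $x\in X$ and $t\in\zo$,
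\begin{equation}
\label{e:dist}
\mu_x(\left]t,1\right])=d_{C_t}^2(x)=\|P_tx\|^2.
\end{equation}
For $m\geq1$, set $c_m:=1/(mt^m)$ and $u_m:=J_{c_m,m}x$. Since
$x-u_m=c_mT^mu_m$, we have
\begin{align*}
e_m&:=\min_{u\in X}\big(c_mN_m(u)^2+\|x-u\|^2\big)\\
&\phantom{:}=c_mN_m(u_m)^2+\|x-u_m\|^2=\scal{x}{x-u_m}.
\end{align*}
By \eqref{e:mu} and dominated convergence,
\[
e_m=\int\frac{c_m\lambda^m}{1+c_m\lambda^m}\,d\mu_x(\lambda)
\;\to\;\mu_x(\left]t,1\right]).
\]
Testing the minimum with $u=\pj{C_t}x$ gives $e_m\leq\|x\|^2/m+d_{C_t}^2(x)$,
so $\lim_me_m\leq d_{C_t}^2(x)$. Testing it with $u=0$ gives
$N_m(u_m)^2\leq mt^m\|x\|^2$. As $\|u_m\|\leq\|x\|$, H\"older's inequality for
$\mu_{u_m}$ shows that, for $1\leq k<m$,
\[
N_k(u_m)^2\leq\big(N_m(u_m)^2\big)^{k/m}\big(\|u_m\|^2\big)^{1-k/m}
\leq m^{k/m}t^k\|x\|^2.
\]
Let $\bar u$ be a weak cluster point of $(u_m)$. Each $N_k$ is convex and
continuous, hence weakly lower semicontinuous. Thus
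$N_k(\bar u)^2\leq t^k\|x\|^2$ for every $k\geq1$, which implies
$\rho(\bar u)\leq t$. Consequently,
$d^2_{C_t}(x)\leq\|x-\bar u\|^2\leq\lim_me_m$, and \eqref{e:dist} follows.

\emph{Step~2:} The function $t\mapsto P_tx$ is right-continuous, and
\eqref{e:powers} holds.

For $s\leq t$, we have $P_tx\in K_t\subseteq K_s$. The projection inequality
for $K_s$ therefore gives
\[
\|P_sx-P_tx\|^2\leq\|x-P_tx\|^2-\|x-P_sx\|^2
=\|P_sx\|^2-\|P_tx\|^2=\mu_x(\left]s,t\right]),
\]
which proves right-continuity. By \eqref{e:mu}, \eqref{e:dist} and Fubini's theorem,
\[
(\forall n\geq1)\quad
\tfrac12\scal{x}{T^nx}=\int_0^1nt^{n-1}\,\tfrac12\scal{x}{P_tx}\,dt.
\]
Take gradients, using Lemma~\ref{l:hom}\ref{l:homi}. Differentiation under the
integral is permitted because all $P_t$ are nonexpansive. We obtain
\eqref{e:powers}, i.e., $T^n=T_n$ in the notation of Section~\ref{s:res}.

\emph{Step~3:} $P_t\preceq P_s$ whenever $s<t$.

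Fix $x\in X$ and $k\geq1$, and write $T^kx=w_t+z_t$ as in \eqref{e:split}.
By Step~2 and \eqref{e:fubini},
\[
(\forall n\geq1)\quad
\int_0^1nt^{n-1}P_tT^kx\,dt=T^n(T^kx)=T^{n+k}x=\int_0^1nt^{n-1}w_t\,dt.
\]
Uniqueness of moments gives $P_tT^kx=w_t$ for every $t$. Hence
$z_t\in K_t^\ominus$ and $\scal{z_t}{w_t}=0$. The two summands of $w_t$ lie in
$K_t$, so each has a nonpositive inner product with $z_t$; both inner products
must therefore vanish. In particular,
\[
0=\scal{z_t}{P_tx}=\int_0^tks^{k-1}\scal{P_sx-P_tx}{P_tx}\,ds.
\]
This holds for every $k\geq1$, so $\scal{P_sx-P_tx}{P_tx}=0$ for all $s<t$,
again by uniqueness of moments. Since $\scal{x-P_tx}{P_tx}=0$, we deduce that
$\scal{P_tx}{x-P_sx}=0$ for every $x\in X$. Corollary~\ref{c:Z} now yields
$P_tP_s=P_t$ and $P_t\preceq P_s$.

Thus $(K_t)$ is a spectral resolution, and \ref{t:iii} is the case $n=1$ of Step~2.
\end{proof}

We call $T$ \emph{spectral} if $T\in\Hm$ and the conditions of
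Theorem~\ref{t:main} hold.

\begin{example}
\name{continuous spectrum}
Let $L$ be a cone in a Euclidean space $Y$, let $X=L^2([0,1];Y)$, and set
$(Tx)(s):=s\pj{L}x(s)+(1-s)\pj{L^\ominus}x(s)$. Then $T$ is spectral and has no
eigenvectors. It is nonlinear unless $L$ is a subspace.
\end{example}
\begin{proof}
Both $T$ and $\Id-T$ are monotone gradients, so $T\in\Hm$. By
Fact~\ref{f:cone}, $T$ multiplies the two components $\pj{L}x(s)$ and
$\pj{L^\ominus}x(s)$ by $s$ and $1-s$. Hence
$(T^nx)(s)=s^n\pj{L}x(s)+(1-s)^n\pj{L^\ominus}x(s)$, which defines a gradient.
If $Tx=\kappa x$, then both components vanish almost everywhere. Finally,
linearity of $T$ forces linearity of $\pj{L}$.
\end{proof}

\begin{example}
\name{inclusion cannot replace the resolvent order}
In $X=\RR^2$, let $K:=\RR_+(1,1)\subseteq L:=\RR_+^2$ and
$T:=\frac12(\pj{K}+\pj{L})\in\Hm$. On the open set where $0<x_1<-x_2$, we have
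$Tx=(x_1/2,0)$ and $T^2x=(3x_1/8,x_1/8)$. The Jacobian of $T^2$ is not
symmetric there, so $T$ is not spectral.
\end{example}

\section{Consequences of the spectral theorem}
\label{s:cons}

We begin by noting that symmetry about the origin leaves only the classical case.

\begin{corollary}
\name{odd spectral mappings are linear}
If $T$ is spectral and $T(-x)=-Tx$ for all $x$, then $T$ is linear. In
particular, if $N$ is a continuous seminorm on $X$, then all iterates of
$\pj{N^2/2}$ are proximal if and only if $N$ satisfies the parallelogram law.
\end{corollary}
\begin{proof}
By \eqref{e:cones}, $K_t=-K_t$. So every $K_t$ is a subspace, and $T$ is linear.
Now let $f:=N^2/2$; then $\pj{f}$ is an odd member of $\Hm$. If it is
spectral, then the graph of $\partial f$ is a linear subspace. Since
$\partial f$ has full domain and $N(x)^2=\scal{x}{x^*}$ for
$x^*\in\partial f(x)$, the parallelogram law follows. Conversely, that law makes
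$\pj{f}$ a positive self-adjoint contraction, and so are its powers.
\end{proof}

Let $T$ be spectral and let $x,y\in X$. The function
$t\mapsto\scal{x-y}{P_tx-P_ty}$ is decreasing and right-continuous, with values
in $[0,\|x-y\|^2]$. Hence there is a positive measure $\nu^T_{x,y}$ on $[0,1]$,
of total mass $\|x-y\|^2$, such that
\begin{equation}
\label{e:nu}
(\forall t\in\zo)\quad
\nu^T_{x,y}(\left]t,1\right])=\scal{x-y}{P_tx-P_ty}\geq\|P_tx-P_ty\|^2.
\end{equation}
By \eqref{e:powers}, for every polynomial $p$,
\begin{equation}
\label{e:nup}
\scal{x-y}{p(T)x-p(T)y}=\int p\,d\nu^T_{x,y}.
\end{equation}
The chain \eqref{e:chain} thus implies every inequality that holds between
polynomials on $[0,1]$.

\begin{corollary}
\name{polynomial calculus}
\label{c:calc}
Let $T$ be spectral and let $p,r$ be real polynomials. If
$0\leq p\leq r\leq1$ on $[0,1]$, then $p(T)$ and $r(T)$ are proximal and
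$p(T)\preceq r(T)$. For arbitrary $p$, the number $\max_{[0,1]}|p|$ is a
Lipschitz constant of $p(T)$.
\end{corollary}
\begin{proof}
The first assertion follows from \eqref{e:nup} and Fact~\ref{f:prox}. If
$|p|\leq1$ on $[0,1]$, it shows that $(\Id+p(T))/2$ is firmly nonexpansive,
i.e., $p(T)$ is nonexpansive.
\end{proof}

Olson \cite{Olson} proved that positive linear operators satisfy
$S^n\preceq T^n$ in the Loewner order for all $n$ exactly when their spectral
projections are ordered. Here is the nonlinear counterpart.

\begin{corollary}
\name{spectral order}
Let $S$ and $T$ be spectral, with spectral resolutions $(L_t)$ and $(K_t)$,
respectively. Then
\[
(\forall n\in\NN)\;\;S^n\preceq T^n
\quad\Leftrightarrow\quad
(\forall t\in\zo)\;\;\pj{L_t}\preceq\pj{K_t}.
\]
\end{corollary}
\begin{proof}
``$\Leftarrow$'': By \eqref{e:powers}, $T^n-S^n$ is monotone.
``$\Rightarrow$'': Fix $t$ and $x$, and put $y:=\pj{K_t}x$. Then
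$\nu^T_{x,y}(\left]t,1\right])=0$ by \eqref{e:nu}. Hence, by \eqref{e:nup},
\[
(\forall n\in\NN)\quad
\int\lambda^n\,d\nu^S_{x,y}\leq\int\lambda^n\,d\nu^T_{x,y}\leq t^n\|x-y\|^2.
\]
This forces $\nu^S_{x,y}(\left]t,1\right])=0$, and so $\pj{L_t}x=\pj{L_t}y$.
Thus $\pj{L_t}\pj{K_t}=\pj{L_t}$, and Corollary~\ref{c:Z}\ref{c:Zi} applies.
\end{proof}

Two self-adjoint operators with a self-adjoint product commute, as one sees by
taking adjoints. In the next result, formula \eqref{e:cones} takes the place of
the adjoint.

\begin{theorem}
\name{automatic commutativity}
\label{t:comm}
Let $\mathcal S\subseteq\Hm$ be closed under composition. Then $AB=BA$ for all
$A,B\in\mathcal S$.
\end{theorem}
\begin{proof}
Let $U,V\in\mathcal S$. Corollary~\ref{c:comp}\ref{c:compi} gives
$N_{UV}\leq N_V$. By Corollary~\ref{c:comp}\ref{c:compii} with $y=0$, we have
$N_U(Vx)^2=\scal{UVx}{Vx}\leq N_{UV}(x)^2$. Together with \eqref{e:CS}, this yields
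\[
N_{UV}(x)^2=\scal{U(Vx)}{x}\leq N_U(Vx)N_U(x)\leq N_{UV}(x)N_U(x).
\]
Therefore $N_{UV}\leq\min\{N_U,N_V\}$. Since $(AB)^{n+1}=A(BA)^nB$, we obtain
\[
(\forall n\geq1)(\forall x\in X)\quad
\scal{x}{(AB)^{n+1}x}\leq\scal{x}{(BA)^nx},
\]
and the same holds with $A$ and $B$ interchanged. Both $AB$ and $BA$ are
spectral, and these inequalities show that \eqref{e:cones} assigns the same
cones to them. Hence $AB=BA$.
\end{proof}

\begin{example}
\name{homogeneity is needed}
Let $C$ be the closed unit ball and let $T:=\Id-\pj{C}$. By
\cite[Example~3.8]{BBW}, every iterate $T^n=\Id-\pj{nC}$ is proximal. However,
$\Id-2T+T^2=2\pj{C}-\pj{2C}$ maps a unit vector $e$ to $e$ and $2e$ to $0$, so it
is not monotone. Thus the conclusion of Corollary~\ref{c:calc} fails for
$p(\lambda)=(1-\lambda)^2$. Theorem~\ref{t:comm} also fails without
homogeneity: $\mathcal P(\RR)$ consists of all increasing nonexpansive
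functions, and these form a noncommutative semigroup.
\end{example}

\section{The finite-dimensional case}
\label{s:fin}

For the rest of the paper, $d:=\dim X<\infty$. We use two classical facts.
A subset of $X$ in which every point of $X$ has exactly one nearest point is
convex (Bunt's theorem; see \cite[Chapter~21]{BC}). A family of nonzero vectors
in $X$ with pairwise nonpositive inner products has at most $2d$ members
\cite{Rankin}.

Compactness allows us to split off the largest eigenvalue using only a
subsequence of the iterates.

\begin{lemma}
\label{l:peel}
Let $M$ be an infinite set of positive integers containing $1$. Let $T\neq0$ be
positively homogeneous with $T^n\in\Gm$ for all $n\in M$. Then there are
$\lambda>0$ and a cone $L$ with $\{0\}\neq L\subseteq\ran T$ such that
$S:=T-\lambda\pj{L}$ satisfies
\[
S=\pj{L^\ominus}T=T\pj{L^\ominus},\qquad
(\forall n\geq1)\;\;S^n=T^n-\lambda^n\pj{L},\qquad
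(\forall n\in M)\;\;S^n\in\Gm.
\]
\end{lemma}
\begin{proof}
Set $\lambda:=\max_{\|x\|=1}\scal{x}{Tx}$, which is positive by
Lemma~\ref{l:hom}\ref{l:homi}. Replacing $T$ by $T/\lambda$, we assume that
$\lambda=1$. Let $L$ be the fixed point set of $T$; it is closed and invariant
under nonnegative scaling. By \eqref{e:CS},
$\|Tx\|^2\leq N_T(x)N_T(Tx)\leq N_T(x)\|Tx\|$. Hence
$\|Tx\|^2\leq\scal{x}{Tx}$, i.e.,
\[
\|Tx\|^2+\|x-Tx\|^2\leq\|x\|^2.
\]
In particular, a unit vector with $\scal{x}{Tx}=1$ lies in $L$. Moreover, every
orbit $(T^kx)$ is bounded and satisfies $T^kx-T^{k+1}x\to0$. So its cluster
points lie in $L$, and $d_L(T^kx)\to0$.

Fix $x\in X$, let $p\in L$ be the limit of a subsequence of $(T^nx)_{n\in M}$,
and let $e\in L$. Apply \eqref{e:CS} for $T^n$ to the pairs $(e,x)$ and $(x,p)$,
and pass to the limit along this subsequence:
\[
\scal{e}{x}\leq\|e\|\sqrt{\scal{p}{x}}
\quad\text{and}\quad
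\|p\|^2\leq\|p\|\sqrt{\scal{p}{x}}.
\]
With $e=p$, the two inequalities give $\scal{p}{x}=\|p\|^2$. For general
$e\in L$, it follows that
\[
\|x-e\|^2\geq\|x\|^2-2\|e\|\|p\|+\|e\|^2\geq\|x\|^2-\|p\|^2=\|x-p\|^2.
\]
Thus $p$ is a nearest point to $x$ in $L$. Along the same subsequence,
$T^n(T^kx)=T^k(T^nx)\to p$, so $p$ is also a nearest point to $T^kx$ for every
$k$. Hence $\|T^kx-p\|=d_L(T^kx)\to0$. We write $Px:=p=\lim_kT^kx$.

Now let $e$ be any nearest point to $x$ in $L$. For $\tau\in\zo$, the point
$x_\tau:=(1-\tau)x+\tau e$ has $e$ as its only nearest point. Thus $Px_\tau=e$
and $\|T^kx_\tau-e\|=d_L(T^kx_\tau)$. Letting $\tau\downarrow0$ and then
$k\to\infty$, we find that $e=Px$. By Bunt's theorem, $L$ is convex. So $L$ is a
cone, $P=\pj{L}$, and $PT=P$.

Put $Q:=\pj{L^\ominus}=\Id-P$. For $n\geq1$, we have $QT^n=T^n-P$; by
Lemma~\ref{l:comp}, this mapping is in $\Gm$ when $n\in M$. In particular,
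$S=QT\in\Gm$. Since $\scal{Sx}{x-Qx}=\scal{QTx}{PTx}=0$,
Corollary~\ref{c:Z}\ref{c:Zii}, applied to a positive multiple of $S$, gives
$S=SQ=TQ-PQ=TQ$. Therefore $Q$ commutes with $T$, and $S^n=QT^n$ for all $n\geq1$.
\end{proof}

\begin{theorem}
\name{infinitely many iterates suffice}
For $T\in\Hm$, the following conditions are equivalent:
\begin{enumerate}
\item\label{fi} $T^n\in\Pm$ for infinitely many $n$.
\item\label{fii} $T$ is spectral.
\item\label{fiii} There are $k\leq2d$ cones $L_1,\ldots,L_k$ and numbers
$\lambda_1,\ldots,\lambda_k\in[0,1]$ such that
\[
\pj{L_1}+\cdots+\pj{L_k}=\Id
\quad\text{and}\quad
T=\lambda_1\pj{L_1}+\cdots+\lambda_k\pj{L_k}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first recall an observation from \cite{Zara} (see also \cite{BBuiW}).
Suppose that finitely many cones satisfy $\sum_i\pj{L_i}=\Id$. Then
$\sum_i\|\pj{L_i}x\|^2=\|x\|^2$. Taking $x\in L_i$ shows that
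$L_i\subseteq L_j^\ominus$ for $j\neq i$; thus at most $2d$ of the cones are
nonzero. Expanding $\|\sum_i\pj{L_i}x\|^2$ then shows that, for every $x$, the
vectors $\pj{L_i}x$ are pairwise orthogonal.

``\ref{fiii}$\Rightarrow$\ref{fii}'': By this observation and
Fact~\ref{f:cone}, $\pj{L_i}T=\lambda_i\pj{L_i}$. Hence
$T^n=\sum_i\lambda_i^n\pj{L_i}$ is a gradient for every $n\geq1$.

``\ref{fii}$\Rightarrow$\ref{fi}'': Immediate.

``\ref{fi}$\Rightarrow$\ref{fiii}'': Let $M:=\menge{n\geq1}{T^n\in\Pm}$ and
$S_1:=T$. As long as $S_i\neq0$, Lemma~\ref{l:peel} provides $\lambda_i$, $L_i$
and $S_{i+1}:=S_i-\lambda_i\pj{L_i}$. For $j>i$, we have
$L_j\subseteq\ran S_j\subseteq\ran S_{i+1}\subseteq L_i^\ominus$. The process
therefore stops after at most $2d$ steps, and
\[
(\forall n\geq1)\quad T^n=\sum_i\lambda_i^n\pj{L_i}.
\]
Here $\lambda_i\leq1$, because
$\lambda_i\|\pj{L_i}x\|^2\leq\scal{x}{Tx}\leq\|x\|^2$. All iterates of $T$ are
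gradients, so $T$ has a spectral resolution $(K_t)$ by Theorem~\ref{t:main}.
By \eqref{e:powers} and uniqueness of moments,
$\pj{K_t}=\sum_{\lambda_i>t}\pj{L_i}$. Choose $t$ smaller than every
$\lambda_i$, add the cone $K_t^\ominus$ with coefficient $0$, and discard it if
it is $\{0\}$. The projectors now sum to $\Id$, and by the initial observation
there are at most $2d$ of them.
\end{proof}

\begin{remark}
We do not know whether infinitely many proximal iterates suffice when $X$ is
infinite-dimensional. Nor do we know whether $T\in\Hm$ must be spectral as soon
as $T^2$ is proximal.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BBW}
S.~Bartz, H.H.~Bauschke, and X.~Wang,
The resolvent order: a unification of the orders by Zarantonello, by Loewner,
and by Moreau, arXiv:1606.08809 (2016).

\bibitem{BBuiW}
H.H.~Bauschke, M.N.~Bui, and X.~Wang,
On sums and convex combinations of projectors onto convex sets,
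arXiv:1802.02287 (2018).

\bibitem{BC}
H.H.~Bauschke and P.L.~Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
second edition, Springer, 2017.

\bibitem{Berb}
S.K.~Berberian, Approximate proper vectors,
\emph{Proc.\ Amer.\ Math.\ Soc.}~13 (1962), 111--114.

\bibitem{BBCN}
L.~Bungert, M.~Burger, A.~Chambolle, and M.~Novaga,
Nonlinear spectral decompositions by gradient flows of one-homogeneous
functionals, arXiv:1901.06979 (2019).

\bibitem{BGMEC}
M.~Burger, G.~Gilboa, M.~Moeller, L.~Eckardt, and D.~Cremers,
Spectral decompositions using one-homogeneous functionals,
arXiv:1601.02912 (2016).

\bibitem{Comb}
P.L.~Combettes, Monotone operator theory in convex optimization,
arXiv:1802.02694 (2018).

\bibitem{LS}
B.A.~Lengyel and M.H.~Stone, Elementary proof of the spectral theorem,
\emph{Ann.\ of Math.}~37 (1936), 853--864.

\bibitem{Moreau}
J.-J.~Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
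\emph{Bull.\ Soc.\ Math.\ France}~93 (1965), 273--299.

\bibitem{Olson}
M.P.~Olson, The selfadjoint operators of a von Neumann algebra form a
conditionally complete lattice,
\emph{Proc.\ Amer.\ Math.\ Soc.}~28 (1971), 537--544.

\bibitem{Rankin}
R.A.~Rankin, The closest packing of spherical caps in $n$ dimensions,
\emph{Proc.\ Glasgow Math.\ Assoc.}~2 (1955), 139--144.

\bibitem{Zara}
E.H.~Zarantonello, Projections on convex sets in Hilbert space and spectral
theory, in \emph{Contributions to Nonlinear Functional Analysis},
Academic Press, 1971, 237--424.

\end{thebibliography}

\end{document}
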